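\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\wt}{wt}

\title{Exact Sampling of Colorings on $G(n,d/n)$\\ and the Spectral Barrier at $2d/\log d$}
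\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study algorithms for sampling proper $q$-colorings that are correct on every graph and fast on most instances of $G(n,d/n)$, where $d$ is a sufficiently large constant. For $(2+\eps)d/\log d\le q\le d^2$, we give an algorithm that returns an exactly uniform coloring of every $q$-colorable graph and runs in polynomial time with high probability on $G(n,d/n)$.

For $(1+\eps)d/\log d\le q\le(2-\eps)d/\log d$, we show that any such algorithm, even one with a small constant error, would give a randomized polynomial-time refutation of independent sets of size $d^{-1/2-\eps/8}n$ in $G(n,d/n)$. This would beat the spectral bound, and every constant level of the sum-of-squares hierarchy, by a power of $d$. If such a refutation is impossible, errorless sampling has a sharp threshold at $2d/\log d$. This is twice the number of colors known to suffice for a sampler that may err on a vanishing fraction of graphs.

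The algorithm rests on a weak Poincar\'e inequality that follows from efficiently checkable properties of the graph. We use a Bochner inequality to exclude one eigenvalue along a continuous family of killed Markov chains, and then treat vertices of unbounded degree by a new form of block elimination.
\end{abstract}

\tableofcontents

\section{Introduction}

Proper colorings of the Erd\H{o}s--R\'enyi graph $G(n,d/n)$ are a standard test case for the average-case complexity of sampling. For large $d$, colorings exist down to $q\sim d/(2\log d)$ colors \cite{AN}. Known efficient algorithms find one down to $q\sim d/\log d$, where the solution space shatters \cite{AC}.

Sampling took longer to reach that point. Mossel and Sly \cite{MS} proved polynomial mixing of Glauber dynamics with $q$ depending only on $d$. Efthymiou, Hayes, \v{S}tefankovi\v{c}, and Vigoda \cite{EHSV} reached $q\ge1.764d$, Li and Yang \cite{LY} reached $(1+\eps)d$, and Schiller \cite{Sch} reached $d+d^{1/2+\eps}$. By a different method, Galanis and Zhang \cite{GZ} recently obtained a sampler for all $q\ge d/\log d$. With high probability over the graph, its total variation error is $n^{-\omega(1)}$.

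Such a guarantee concerns most inputs. It does not tell the user whether the graph at hand is one of them. Average-case complexity therefore distinguishes \emph{heuristic} algorithms, which may be wrong on rare inputs, from \emph{errorless} algorithms, which may only be slow or give up on them \cite{BT}. Coupling from the past \cite{Hub} is errorless, and so is a Markov chain equipped with a valid convergence test.

Our starting point is Schiller's proof. It derives a spectral gap from a decomposition of the graph into tree-like blocks and a bound on the smallest eigenvalue of the remaining graph. These are conditions of a kind that an algorithm can check. We ask how few colors any checkable condition can handle, and whether errorless sampling is as easy as heuristic sampling.

\subsection{Main results}

Let $Z(G)$ be the number of proper $q$-colorings of $G$, and let $\mu_G$ be the uniform measure on them.

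\begin{theorem}[Exact sampling above $2d/\log d$]\label{thm:main}
Fix $0<\eps<1$, a sufficiently large $d$, and an integer $q$ with $(2+\eps)d/\log d\le q\le d^2$. There is a class $\mathcal C$ of $q$-colorable graphs, recognizable in deterministic polynomial time, that contains $G(n,d/n)$ with probability $1-o(1)$ and has the following properties.
\begin{enumerate}[(i)]
\item There is an algorithm whose output has law exactly $\mu_G$ on every $q$-colorable graph $G$. On every $n$-vertex $G\in\mathcal C$, it stops in polynomial time with probability $1-O(1/n)$.
\item $Z(G)$ has a fully polynomial randomized approximation scheme on $\mathcal C$.
\end{enumerate}
\end{theorem}

Our lower bound applies to a much weaker guarantee.

\begin{definition}[Errorless sampler]\label{def:errorless}
An \emph{errorless sampler} for $G(n,d/n)$ is a randomized polynomial-time algorithm that outputs a proper $q$-coloring of its input or the symbol $\bot$, such that
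\begin{enumerate}[(a)]
\item for every $q$-colorable $G$ and every set $\mathcal A$ of colorings, $\PP[\text{output}\in\mathcal A]\le\mu_G(\mathcal A)+1/10$;
\item with probability $1-o(1)$ over $G\sim G(n,d/n)$, we have $\PP[\text{output}=\bot]\le1/10$.
\end{enumerate}
\end{definition}

Stopping the algorithm of Theorem~\ref{thm:main} after polynomial time gives an errorless sampler.

A randomized polynomial-time algorithm \emph{refutes independent sets of density $\alpha$} if it accepts $G(n,d/n)$ with probability $1-o(1)$, while its maximum acceptance probability over all $n$-vertex graphs with an independent set of size at least $\alpha n$ is $o(1)$. The largest independent set of $G(n,d/n)$ has density about $2\log d/d$, but spectral methods refute only densities of order $d^{-1/2}$. Kothari, Potechin, and Xu \cite{KPX} proved that each constant level of the sum-of-squares hierarchy gains at most a constant factor. Bandeira, Banks, Kunisky, Moore, and Wein \cite{BBKMW} give further evidence that spectral refutation bounds cannot be improved.

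\begin{theorem}[Errorless sampling below $2d/\log d$ beats the spectral bound]\label{thm:hard}
Fix $0<\eps<1/2$, a sufficiently large $d$, and an integer $q$ with $(1+\eps)d/\log d\le q\le(2-\eps)d/\log d$. If there is an errorless sampler for $G(n,d/n)$, then one can refute independent sets of density
\[
\alpha=d^{\eps/8}e^{-d/q}\le d^{-1/2-\eps/8}.
\]
\end{theorem}

Consider the unproven hypothesis that, for every $\gamma>0$ and all large $d$, density $d^{-1/2-\gamma}$ cannot be refuted. Under this hypothesis the constant $2$ in Theorem~\ref{thm:main} is optimal. In the range of Theorem~\ref{thm:hard}, sampling with negligible error on most graphs is then easy by \cite{GZ}, but errorless sampling is impossible.

\subsection{Technical overview}

In a typical coloring, a typical vertex has about $qe^{-d/q}$ available colors. This number passes $d^{1/2}$, the scale of the smallest adjacency eigenvalue after removing hubs, at $q\sim2d/\log d$. Both theorems turn on this comparison. The proofs have four ingredients.

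\begin{enumerate}
\item \textbf{A Bochner inequality that tolerates short lists.} Haqi's identity \cite{Haq} gives a spectral gap when every vertex always has more than $C\sqrt d$ available colors. This fails for $q<d$. We keep the second-difference term of the identity and use it to pay for vertices with few available colors. This works for functions supported on colorings with few such vertices.

\item \textbf{Continuity in the weight of a blank color.} An inequality restricted in this way does not rule out several metastable regions. We let vertices become blank at rate $w$, and kill the chain when too many vertices have few available colors. For large $w$, the second eigenvalue is at least $2$. The restricted inequality shows that $1$ is never an eigenvalue, so the second eigenvalue stays above $1$ as $w\downarrow0$. This gives a Poincar\'e inequality with an exponentially small additive error.

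\item \textbf{Block elimination by revealing hubs.} As in \cite{EHSV,Sch}, we surround high-degree vertices by tree-like buffers. For $q<d$, a boundary condition can freeze a buffer, so the uniform covariance bounds of \cite{Sch} are unavailable. We instead reveal the colors of the hubs in random order. The variance lost along the way is bounded by the Poincar\'e inequality for a system with fewer free hubs, applied to explicit functions. This needs decay through the buffers only under typical boundary conditions.

\item \textbf{A uniform coloring detects large independent sets.} Suppose that $G$ has an independent set of density much larger than $e^{-d/q}$. Reserving a private palette for it produces exponentially more colorings than there are with the usual list sizes. The list sizes in one trustworthy sample thus rule out such a set.
\end{enumerate}

The additive error in the second step is necessary. A random lift of $K_{d+1}$ is a nearly optimal expander \cite{Bor}, yet it has a frozen $(d+1)$-coloring. We accordingly make no claim about Glauber dynamics from a worst-case start.

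\subsection{Comparison to previous work}

To our knowledge, no errorless sampler for $G(n,d/n)$ was known for any $q<d$. The algorithm of \cite{GZ} uses fewer colors and is faster than ours. Its analysis passes through the planted model, and Theorem~\ref{thm:hard} gives an obstacle to making it errorless.

The closest predecessor of our lower bound is due to Kunisky \cite{Kun}, who used quiet planting to show conditional optimality of a spectral condition for general-purpose Ising samplers. Hsieh, Mohanty, and Xu \cite{HMX} study certified solution counts in random instances. Bhatnagar, Bogdanov, and Mossel \cite{BBM} prove worst-case hardness of testing Markov chain convergence.

Several of our tools come from elsewhere. The discrete Bochner method is from \cite{BCDP}, and we follow its use in \cite{Haq,Sch}. Absorbing rare negative curvature into a gradient term is familiar in geometry \cite{ER}, and following a spectral gap along a deformation is familiar for quantum spin systems \cite{BHM}. Lemmas~\ref{lem:coupon} and~\ref{lem:count} are versions of arguments by Molloy \cite{Mol} and by Hurley and Pirot \cite{HP}, the latter based on Rosenfeld's counting method \cite{Ros}. Revealing spins in random order is a localization scheme in the sense of \cite{CE}. Weak Poincar\'e inequalities were combined with annealing in \cite{HMRW}. Our importance weights are in the spirit of \cite{Nea}, and the rare exhaustive correction that makes the output exact is a known device; see \cite{GLMP}.

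\subsection{AI disclosure}

This paper and its proofs were produced by an AI system and have not been independently checked.

\section{Preliminaries}

\subsection{Graphs and parameters}

We write $N(v)$ for the neighborhood of $v$, $\partial U$ for the set of vertices outside $U$ with a neighbor in $U$, and $A_J$ for the adjacency matrix of a graph $J$. Logarithms are natural. Throughout, $d$ is large in terms of $\eps$, and $n$ is large in terms of $d$. Algorithms may draw uniform integers from a given range, and real parameters are rounded to rationals where needed.

In Sections~\ref{sec:bounded}--\ref{sec:sampler}, $q$ is as in Theorem~\ref{thm:main}, and
\begin{gather*}
\gamma=\eps/50,\qquad \Delta=(1+\eps/4)d,\qquad t=d^{1/2+\gamma},\qquad \ell=d^{1/2+2\gamma},\\
m=\lceil d/\log^2d\rceil,\qquad \lambda=\sqrt d\log d,\qquad \delta=\exp(-n/d^6).
\end{gather*}
Since $\Delta/q\le(1/2-\eps/12)\log d$, these satisfy
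\begin{equation}\label{eq:params}
\Delta\le2d,\qquad q\ge d/\log d,\qquad t\ge d^\gamma,\qquad \ell=d^\gamma t,\qquad qe^{-\Delta/q}\ge d^\gamma\ell.
\end{equation}

\subsection{Colorings and Dirichlet forms}

An \emph{instance} is a graph $J$ with lists $L(v)\subseteq[q]$. We write $Z(J)$ for its number of proper list colorings and $\mu$ for the uniform measure on them. A color in $L(v)$ is \emph{available} at $v$ if no neighbor uses it, and $a_v=a_v(\sigma)$ is the number of available colors. Call $v$ \emph{bad} if $a_v<t$, and \emph{good} otherwise.

Put $\nabla_{v,c}f(\sigma)=f(\sigma_{v\leftarrow c})-f(\sigma)$ if $c$ is available at $v$, and $\nabla_{v,c}f(\sigma)=0$ otherwise. Define
\[
\cE(f)=\frac12\,\E\sum_{v,c}(\nabla_{v,c}f)^2=\sum_v\E[a_v\Var_vf],
\qquad
\cN(f)=\cE(f)+\delta\osc(f)^2.
\]
Here $\Var_v$ is the variance given all other colors, and $\osc(f)=\max f-\min f$ over the support of the measure.

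\section{A weak Poincar\'e inequality for bounded degrees}\label{sec:bounded}

Call an instance \emph{tame} if it is triangle-free, has maximum degree at most $\Delta$, and has lists of size at least $q-4$. We also use the spectral condition
\begin{equation}\label{eq:spectral}
|V(J)|\le n\qquad\text{and}\qquad \big\|A_J-\tfrac dn\one\one^{\top}\big\|\le\lambda.
\end{equation}
It implies $A_J\succeq-\lambda I$, and $\|A_{J[U]}\|\le2\lambda$ whenever $|U|\le n/d$.

\begin{theorem}\label{thm:bounded}
For a tame instance that satisfies \eqref{eq:spectral} and has lists of size at least $q-2$, every function $f$ satisfies $\Var f\le2\cN(f)$.
\end{theorem}

\subsection{Available colors}

The first two lemmas use only \eqref{eq:params} and the definition of $m$. We will reuse them with other parameters in Section~\ref{sec:hard}.

\begin{lemma}\label{lem:coupon}
Let $L\subseteq[q]$ have at least $q-4$ colors. Remove at most $m$ fixed colors and at most $\Delta$ independent random colors, each uniform on a set of size at least $t$. The number $Y$ of remaining colors satisfies $\E Y\ge4\ell$ and $\PP[Y<t]\le e^{-\ell/2}$.
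\end{lemma}

\begin{proof}
Let $q'\ge q-4-m$ colors remain after the fixed removals, and let $s_i\ge t$ be the sizes of the sets. By the inequality of arithmetic and geometric means,
\[
\E Y\ge q'\prod_i(1-1/s_i)^{s_i/q'}\ge q'\exp\Big(-\frac{\Delta}{q'}\cdot\frac t{t-1}\Big).
\]
By \eqref{eq:params}, the exponent differs from $-\Delta/q$ by at most an absolute constant, and so $\E Y\ge4\ell$. The indicators that the colors remain are negatively associated, so the Chernoff bound applies \cite{DR}. It gives $\PP[Y\le\E Y/2]\le e^{-\E Y/8}$.
\end{proof}

\begin{lemma}\label{lem:count}
In a tame instance, $Z(J)\ge\ell Z(J-v)$ for every $v$. Consequently, $\PP[\sigma_v=c]\le1/\ell$, and all vertices of an independent set $U$ are bad with probability at most $(t/\ell)^{|U|}$.
\end{lemma}

\begin{proof}
Use induction on the number of vertices, and color $J-v$ uniformly. A neighbor $u$ of $v$ is bad in $J-v$ with probability at most $tZ(J-v-u)/Z(J-v)\le t/\ell$. Since $\Delta t/\ell\le m/2$, with probability at least $1/2$ at most $m$ neighbors are bad. As $N(v)$ is independent, the colors outside $N(v)$ determine which neighbors are bad. Given these colors, the neighbors are independent and uniform on their available sets. Lemma~\ref{lem:coupon} yields $Z(J)/Z(J-v)=\E a_v\ge2\ell$.

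The two probabilities are at most $Z(J-v)/Z(J)$ and $t^{|U|}Z(J-U)/Z(J)$, respectively.
\end{proof}

We now allow \emph{partial colorings}, in which some vertices take the blank value $0$ and constrain no neighbor. For $B\subseteq V(J)$, let $\mu_B$ be uniform on the partial colorings whose blank set is $B$. The number $a_v$ counts true colors only, and is defined for blank vertices too. Under $\mu_B$, the form $\cE$ includes only recolorings of vertices outside $B$.

A \emph{seed} is a bad vertex with at most $m$ bad neighbors. A vertex set is \emph{spread} if its pairwise distances are at least four. By greedy coloring, a tame instance has a partition into at most $d^4$ spread sets $X_j$, which we fix.

\begin{lemma}[Seeds are rare]\label{lem:seeds}
Let $X$ be a spread set in a tame instance, and work under $\mu_B$. Let $\cF_X$ record all colors except those of the good, nonblank vertices in $\partial X$.
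\begin{enumerate}[(i)]
\item Given $\cF_X$, the vertices of $X$ are seeds independently, each with probability at most $e^{-\ell/2}$.
\item If an event $\mathcal A$ always satisfies $\PP[\mathcal A\mid\cF_X]\le e^{-s}$, where $s>0$, then $\E[g^2\one_{\mathcal A}]\le(\E g^2+\cE(g))/s$ for every $g$.
\item If $B=\varnothing$, all vertices of $X$ are bad with probability at most $(2e^{-\ell/2})^{|X|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $N(v)$, $v\in X$, are disjoint, and their union $\partial X$ is independent. The colors outside $\partial X$ thus determine which of its vertices are bad. Given $\cF_X$, the unrecorded colors are independent and uniform on their available sets. Lemma~\ref{lem:coupon} gives (i).

The uniform measure on $a\ge3$ points satisfies $\Ent(g^2)\le\frac{a\log(a-1)}{a-2}\Var g\le a\Var g$ \cite{DSC}. Tensorization gives $\E\Ent(g^2\mid\cF_X)\le\cE(g)$. By the variational formula for entropy,
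\[
s\,\E[g^2\one_{\mathcal A}\mid\cF_X]\le\Ent(g^2\mid\cF_X)+\E[g^2\mid\cF_X]\log\E[e^{s\one_{\mathcal A}}\mid\cF_X].
\]
The logarithm is at most $\log2$, which proves (ii).

For (iii), let $X'\subseteq X$. The event that each vertex of $X'$ has more than $m$ bad neighbors is $\cF_X$-measurable. By Lemma~\ref{lem:count}, its probability is at most $\big(\binom{\lfloor\Delta\rfloor}m(t/\ell)^m\big)^{|X'|}\le e^{-m|X'|}\le e^{-\ell|X'|/2}$. Apply (i) to $X\setminus X'$ and sum over $X'$.
\end{proof}

\subsection{The energy cost of a bad vertex}

Let $b(\sigma)$ be the number of bad vertices, and let $\Gamma$ be the set of partial colorings with $b(\sigma)\le n/d$.

\begin{lemma}\label{lem:energy}
Consider a tame instance satisfying \eqref{eq:spectral}, any measure $\mu_B$, and a function $g$ supported on $\Gamma$. For every vertex $v$,
\begin{align}
\E[g^2\one\{v\text{ is bad}\}]&\le\big(\E g^2+\cE(g)\big)/t,\label{eq:local}\\
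\E[g^2\one\{b\ge n/(8d)\}]&\le16d^9\big(\E g^2+\cE(g)\big)/n.\label{eq:global}
\end{align}
\end{lemma}

\begin{proof}
Normalize so that $\E g^2+\cE(g)=1$, and put $m_r=m/2^r$. Let $C_0$ be the set of bad vertices. Let $C_{r+1}$ consist of the vertices of $C_r$ with more than $m_r$ neighbors in $C_r$, and put $T_r=C_r\setminus C_{r+1}$. Then $T_0$ is the set of seeds. For $r\ge1$, each vertex of $T_r$ has more than $m_{r-1}-m_r=m_r$ neighbors in $T_{r-1}$. A bad vertex lies in $C_{10}$ or in some $T_r$ with $r<10$.

\paragraph{Shallow vertices.}
For $r<10$, we have $\one_{T_r}\le(A_J/m_{10})^r\one_{T_0}$ entrywise. Lemma~\ref{lem:seeds} with $X=\{u\}$ gives $\E[g^2\one\{u\in T_0\}]\le2/\ell$ for each $u$. Since $\Delta/m_{10}$ is polylogarithmic in $d$,
\[
\E[g^2\one\{v\in C_0\setminus C_{10}\}]\le\frac2\ell\sum_{r<10}(\Delta/m_{10})^r\le\frac1{2t}.
\]

\paragraph{Deep vertices.}
Let $\sigma\in\Gamma$ and $v\in C_{10}$, and let $Y$ be the component of $v$ in $J[C_{10}]$. Its average degree is at most $2\lambda\le m_{10}/2$, so $Y_{10}=Y\cap T_{10}$ contains at least half of $Y$. Define $Y_{r-1}=\partial Y_r\cap T_{r-1}$. Counting the edges between $Y_r$ and $Y_{r-1}$ gives
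\[
m_r|Y_r|\le2\lambda\sqrt{|Y_r||Y_{r-1}|},\qquad\text{and hence}\qquad |Y_{r-1}|\ge2d^{0.9}|Y_r|.
\]
There are therefore at least $d^9|Y|$ seeds within distance ten of $Y$. So for some $j$ the following event $\mathcal A_j$ occurs: some connected set $Y\ni v$ has at least $d^5|Y|$ seeds of $X_j$ within distance ten.

At most $(e\Delta)^y$ connected sets of size $y$ contain $v$, and each has at most $d^{11}y$ vertices within distance ten. By Lemma~\ref{lem:seeds}(i),
\[
\PP[\mathcal A_j\mid\cF_{X_j}]\le\sum_{y\ge1}(e\Delta)^y\big(ed^6e^{-\ell/2}\big)^{d^5y}\le e^{-d^5}.
\]
Part (ii) now gives $\E[g^2\one\{v\in C_{10}\}]\le d^4/d^5\le1/(2t)$. This proves \eqref{eq:local}.

\paragraph{Many bad vertices.}
On $\Gamma$, the bad vertices induce a graph of average degree at most $2\lambda$, so at least half of them are seeds. If also $b\ge n/(8d)$, some $X_j$ contains at least $s=n/(16d^5)$ seeds. Given $\cF_{X_j}$, this has probability at most $(16ed^5e^{-\ell/2})^s\le e^{-s}$. Summing Lemma~\ref{lem:seeds}(ii) over $j$ proves \eqref{eq:global}.
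\end{proof}

\subsection{The Bochner inequality with blanks}

Fix an instance as in Theorem~\ref{thm:bounded}. For $w>0$, put $\omega_0=w$ and $\omega_c=1$ for $c\in[q]$. Let $\pi_w(\sigma)\propto\prod_v\omega_{\sigma_v}$ on all partial colorings. A value is \emph{legal} at $v$ if it is available or blank, and we extend $\nabla_{v,c}$ to $c=0$. The generator
\[
\cL_wf=-\sum_v\sum_{c=0}^q\omega_c\nabla_{v,c}f
\]
is self-adjoint and positive semidefinite on $L^2(\pi_w)$. It is irreducible, because every state communicates with the all-blank state.

\begin{lemma}\label{lem:bochner}
The inequality $\|\cL_wf\|^2\ge2\langle f,\cL_wf\rangle$ holds for all $f$ if $w\ge2\lambda+2$. For every $w>0$, it holds for all $f$ supported on $\{b\le n/(2d)\}$.
\end{lemma}

\begin{proof}
A \emph{fiber} $\phi$ is specified by a vertex $v$, distinct values $c_0,c\in L(v)\cup\{0\}$, and a set $B\subseteq V(J)\setminus\{v\}$. It consists of the states in which $\sigma_v=c_0$, the value $c$ is legal at $v$, and the blank vertices other than $v$ form $B$. We consider only nonempty fibers. Delete $c_0$ and $c$ from the lists of the neighbors of $v$. This gives a tame instance, and $\pi_w(\cdot\mid\phi)$ is identified with its measure $\mu_{B\cup\{v\}}$. Write $\E_\phi$ and $\cE_\phi$ for the resulting expectation and Dirichlet form. Let $g_\phi$ be the restriction of $\nabla_{v,c}f$ to $\phi$, and put $\kappa_\phi=\pi_w(\phi)\omega_c/2$. Then
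\[
\langle f,\cL_wf\rangle=\sum_\phi\kappa_\phi\E_\phi g_\phi^2.
\]

Expand $\|\cL_wf\|^2$ over ordered pairs of legal moves $(v,c)$ and $(u,c')$. There are three kinds of terms.

First, the part of $\cL_w$ at $v$ equals $(a_v+w)(I-P_v)$, where $P_v$ is the heat-bath projection. The terms with $u=v$ thus sum to $\sum_\phi\kappa_\phi\E_\phi[(a_v+w)g_\phi^2]$.

Second, suppose that $u\ne v$ and that the two moves can be performed together. If both are nontrivial, they span a square of four states with values $f_{00},f_{10},f_{01},f_{11}$. At each corner, the stationary weight times the rates of the two moves along the square is the same. The four products of gradients sum to $(f_{00}-f_{10}-f_{01}+f_{11})^2$. We may therefore replace each product by one quarter of this square. Keeping only the terms in which $u$ moves between true colors leaves $\sum_\phi\kappa_\phi\cE_\phi(g_\phi)$.

The remaining terms give the same true color to two adjacent vertices. Since $A_J\succeq-\lambda I$, they sum to
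\[
\sum_{c\in[q]}\E\big[(\nabla_{\cdot,c}f)^\top A_J(\nabla_{\cdot,c}f)\big]\ge-2\lambda\langle f,\cL_wf\rangle.
\]
Altogether,
\[
\|\cL_wf\|^2\ge\sum_\phi\kappa_\phi\Big(\cE_\phi(g_\phi)+\E_\phi[(a_v+w-2\lambda)g_\phi^2]\Big).
\]
This proves the first claim.

For the second, $g_\phi(\sigma)\ne0$ implies that $\sigma$ or $\sigma_{v\leftarrow c}$ has at most $n/(2d)$ bad vertices. Passing to the fiber instance changes availability only on $N(v)$, so at most $n/(2d)+\Delta\le n/d$ vertices are bad there. Thus \eqref{eq:local} applies to $g_\phi$. Since $a_v\ge t-t\one\{v\text{ is bad}\}$, each bracket is at least $(t-1-2\lambda)\E_\phi g_\phi^2\ge2\E_\phi g_\phi^2$.
\end{proof}

\subsection{Removing the blanks}

Let $\cL_w^\Gamma=\one_\Gamma\cL_w\one_\Gamma$, acting on functions supported on $\Gamma$.

\begin{lemma}\label{lem:hole}
For $0<w\le2\lambda+2$, the second smallest eigenvalue of $\cL_w^\Gamma$, if there is one, exceeds $1$.
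\end{lemma}

\begin{proof}
At $w=2\lambda+2$, Lemma~\ref{lem:bochner} and irreducibility show that $\cL_w$ has spectral gap at least $2$. By the min--max principle, the second eigenvalue of $\cL_w^\Gamma$ is also at least $2$. The eigenvalues are real and continuous in $w$, so it suffices to show that $1$ is never an eigenvalue.

Suppose that $\cL_w^\Gamma f=f$ and $\|f\|=1$, so that $\langle f,\cL_wf\rangle=1$. The implicit constants below depend only on $d$. As $\pi_w$ is a mixture of the measures $\mu_B$, averaging \eqref{eq:global} gives
\begin{equation}\label{eq:tail}
\|f\one\{b\ge n/(8d)\}\|=O(n^{-1/2}).
\end{equation}
Let $\chi$ equal $1$ for $b\le n/(4d)$, equal $0$ for $b\ge n/(2d)$, and be linear in $b$ in between. Put $h=\chi f$. Then $\|h\|=1-o(1)$. Since $\chi\cL_wf=\chi f$, the jump rates $r(\sigma,\sigma')$ satisfy
\[
(\cL_wh-h)(\sigma)=\sum_{\sigma'}r(\sigma,\sigma')\big(\chi(\sigma)-\chi(\sigma')\big)f(\sigma').
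\]
A move changes $b$ by at most $\Delta$. The difference of the cutoffs is therefore $O(1/n)$, and it vanishes unless $b(\sigma')\ge n/(8d)$. The reversible kernel $r$ has norm at most $n(q+w)$. By \eqref{eq:tail}, $\|\cL_wh-h\|=O(n^{-1/2})$. Both $\|\cL_wh\|^2$ and $\langle h,\cL_wh\rangle$ are thus $1+o(1)$, which contradicts Lemma~\ref{lem:bochner}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
We return to full colorings and the measure $\mu$. Outside $\Gamma$, some $X_j$ has at least $n/d^5$ bad vertices. Lemma~\ref{lem:seeds}(iii) gives
\[
\mu(\Gamma^c)\le d^4\big(2ed^5e^{-\ell/2}\big)^{n/d^5}\le\delta/(2nq).
\]
If $g$ is supported on the full colorings in $\Gamma$, its Rayleigh quotient for $\cL_w^\Gamma$ is $\cE(g)/\E g^2+w|V(J)|$. Letting $w\downarrow0$ in Lemma~\ref{lem:hole} shows that every two-dimensional space of such functions contains a nonzero $g$ with $\cE(g)\ge\E g^2$.

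Put $h=(f-\E[f\mid\Gamma])\one_\Gamma$, which is orthogonal to $\one_\Gamma$. If $h\ne0$, taking the trace of $\cE$ on their span gives
\[
\frac{\cE(h)}{\E h^2}+\frac{\cE(\one_\Gamma)}{\mu(\Gamma)}\ge1.
\]
Since $\cE(\one_\Gamma)\le nq\mu(\Gamma^c)$, we get $\E h^2\le2\cE(h)$, which also holds for $h=0$. The theorem follows from
\[
\cE(h)\le\cE(f)+nq\mu(\Gamma^c)\osc(f)^2,\qquad
\Var f\le\E h^2+\mu(\Gamma^c)\osc(f)^2.\qedhere
\]
\end{proof}

\section{Block elimination}\label{sec:blocks}

\subsection{Block partition}

Let $G$ have at most $n$ vertices, and let $H\subseteq W\subseteq V(G)$. We call the vertices of $H$ \emph{hubs}, the components of $G[H]$ \emph{cores}, the components of $G[W]$ \emph{blocks}, and the vertices of $S=V(G)\setminus W$ \emph{singletons}. Put $D(v)=\max\{\deg v,\Delta\}$ and $\vol(K)=\sum_{v\in K}D(v)$.

\begin{definition}[Valid partition]\label{def:valid}
The pair $(H,W)$ is \emph{valid} if the following hold.
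\begin{enumerate}[label=(V\arabic*)]
\item $G-H$ is triangle-free and satisfies \eqref{eq:spectral}. Every vertex outside $H$ has degree at most $\Delta$ in $G$ and at most one neighbor in $H$.
\item $G[W\cup\partial W]$ is a forest.
\item Every core has volume at most $\sqrt n$. If a path of length $k$ starts at a singleton and has all its other vertices in $W$, the cores that meet it have total volume at most $d^{1/3}k$.
\end{enumerate}
\end{definition}

Validity can be checked in polynomial time, and it is preserved when singletons are deleted.

\begin{theorem}\label{thm:hubs}
Suppose that $G$ has a valid partition and lists of size at least $q-1$. Then every function $f$ of $\sigma_S$ satisfies $\Var f\le4\cN(f)$.
\end{theorem}

We work under these assumptions for the rest of the section. A \emph{state} of a core $K$ is a proper list coloring of $G[K]$. A \emph{pinning} $\tau$ assigns states to some of the cores, and a superscript $\tau$ refers to the conditional measure. Pinning all cores leaves an instance on $G-H$ to which Theorem~\ref{thm:bounded} applies. In particular, every pinning is feasible by Lemma~\ref{lem:count}. Put $\Lambda_K=\exp(\vol(K)/\sqrt d)$.

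\begin{lemma}\label{lem:overlap}
Pin any family of cores other than $K$. Every state of $K$ then has probability at least $1/\Lambda_K$, and every function $\varphi$ of $\sigma_K$ satisfies $\E\Var(\varphi\mid\sigma_S)\ge\Var(\varphi)/\Lambda_K$.
\end{lemma}

\begin{proof}
Let $\sigma'_K$ be obtained by resampling $K$ given all other colors. A state $\xi$ is compatible with those colors if each of the at most $\vol(K)$ vertices of $\partial K$ avoids one specified color. Condition on the current states of all cores, and impose these restrictions one at a time. The lists keep at least $q-3$ colors, so Lemma~\ref{lem:count} applies at each step. Hence
\[
\PP[\sigma'_K=\xi\mid\sigma_K]\ge q^{-|K|}(1-1/\ell)^{\vol(K)}\ge1/\Lambda_K,
\]
where we used $|K|\le\vol(K)/\Delta$ and $q\le d^2$. The first claim follows because $\sigma'_K$ and $\sigma_K$ have the same law. Their joint law dominates $1/\Lambda_K$ times the product law, so
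\[
\E\Var(\varphi\mid\sigma_S)\ge\E\Var(\varphi\mid\sigma_{V\setminus K})
=\tfrac12\E\big(\varphi(\sigma_K)-\varphi(\sigma'_K)\big)^2\ge\Var(\varphi)/\Lambda_K.\qedhere
\]
\end{proof}

\subsection{Decay along tree paths}

For a pinning $\tau$, let $\tau_{-K}$ omit the state of $K$ if there is one. Define
\[
\psi_{K,\xi}(\sigma_S)=\PP[\sigma_K=\xi\mid\sigma_S,\tau_{-K}].
\]

\begin{lemma}\label{lem:decay}
For every pinning $\tau$ and every unit vector $(x_{K,\xi})$, the function $\Psi=\sum_{K,\xi}x_{K,\xi}\Lambda_K^{3/2}\psi_{K,\xi}$ satisfies $\cN^\tau(\Psi)\le1/16$.
\end{lemma}

\begin{proof}
Let $\Theta_{s,K}(\sigma)$ be the largest change of $\psi_{K,\cdot}$, in total variation, caused by giving the singleton $s$ another available color. It vanishes unless $s$ is adjacent to the block containing $K$. In that case, (V2) gives a unique path $s=u_0,u_1,\dots,u_k$ through the block whose only vertex in $K$ is $u_k$. By (V3), we have $k\ge d^{2/3}$, and the number $k'$ of non-hubs among $u_1,\dots,u_k$ is at least $(1-d^{-2/3})k$. We first show that
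\begin{equation}\label{eq:decay}
\E^\tau\Theta_{s,K}^2\le(6/t)^{2k'}.
\end{equation}
If the path meets a core pinned by $\tau_{-K}$, then $\Theta_{s,K}=0$. Assume that it does not.

\paragraph{Contraction along the path.}
Given $\sigma_S$ and $\tau_{-K}$, the colors along the path form a Markov chain. Let $r_i$ be the marginal at $u_i$ after deleting the edge $u_{i-1}u_i$. The transition from color $c$ at $u_{i-1}$ is $r_i$ conditioned to avoid $c$. Two such laws are at distance at most $\rho/(1-\rho)$, where $\rho=\max_cr_i(c)$.

For $1\le i<k$, call the neighbors of $u_i$ other than $u_{i\pm1}$ its \emph{side neighbors}. After deleting $u_i$, their colors are independent, with some laws $p_v$. Put
\[
y_i(c)=\one\{c\in L(u_i)\}\prod_v(1-p_v(c)),\qquad z_i=\sum_cy_i(c).
\]
These quantities do not depend on $\sigma_s$. Since $r_i(c)\propto y_i(c)(1-r_{i+1}(c))$, we have $\rho\le1/(z_i-1)$ whenever $z_i>1$. Call a non-hub $u_i$ \emph{weak} if $z_i<t/4$. The transition into any other non-hub contracts total variation by a factor $5/t$. Therefore
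\begin{equation}\label{eq:product}
\Theta_{s,K}^2\le\prod_{1\le i<k,\ u_i\notin H}\big(25/t^2+\one\{u_i\text{ is weak}\}\big).
\end{equation}

\paragraph{Weak vertices are rare.}
Under $\mu^\tau$, condition on $\sigma_S$ and the colors of the path. All side neighbors are then independent, and those of $u_i$ have laws $p_v$ conditioned to avoid $\sigma_{u_i}$. This conditioning does not decrease the probability of any other color. The conditional mean of $a_{u_i}$ is thus at most $1+z_i$. By Markov's inequality, weak vertices are bad independently, each with probability at least $1/2$.

Any set $U$ of interior non-hubs has a subset of size at least $|U|/4$ with pairwise distances at least four along the path. This subset is spread, since a shorter connection would close a cycle in $W\cup\partial W$. Apply Lemma~\ref{lem:seeds}(iii) after pinning all cores. We obtain
\[
\PP^\tau[\text{all of $U$ is weak}]\le(4e^{-\ell/2})^{|U|/4}\le t^{-2|U|}.
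\]
Expanding \eqref{eq:product} bounds its mean by $(26/t^2)^{k'}$, which proves \eqref{eq:decay}.

\paragraph{Summing over paths.}
Let $M$ be the adjacency matrix of the forest in (V2), with weight $\max\{D(u),D(v)\}^{-1/2}$ on the edge $uv$. Root each tree and write $M=M_0+M_0^\top$, where $M_0$ has the entries indexed by (child, parent). The columns of $M_0$ have disjoint supports and norm at most one, so $\|M\|\le2$. For the path above, (V3) gives
\[
(M^k)_{s,u_k}\ge\Delta^{-k/2}\prod_{u_i\in H}\frac{\Delta}{D(u_i)}\ge\Delta^{-k/2}e^{-kd^{-2/3}},
\qquad \Lambda_K\le e^{kd^{-1/6}},\qquad |K|\le kd^{-2/3}.
\]
It follows that
\[
2\sqrt{|K|}\,\Lambda_K^{3/2}(6/t)^{k'}\le(7\sqrt\Delta/t)^k(M^k)_{s,u_k}\le4^{-k}(M^k)_{s,u_k}.
\]
Put $x_K=\max_\xi|x_{K,\xi}|$. Define $\hat x_v=x_K/\sqrt{|K|}$ for $v\in K$, and $\hat x_v=0$ outside $H$, so that $\|\hat x\|\le1$. We have $|\nabla_{s,c}\Psi|\le2\sum_Kx_K\Lambda_K^{3/2}\Theta_{s,K}$. Minkowski's inequality and \eqref{eq:decay} give
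\[
\cE^\tau(\Psi)\le\frac q2\Big\|\sum_{k\ge d^{2/3}}4^{-k}M^k\hat x\Big\|^2\le2q\,4^{-d^{2/3}}\le\frac1{32}.
\]
Finally, $\osc(\Psi)\le2ne^{\sqrt n}$ by (V3), so $\delta\osc(\Psi)^2\le1/32$.
\end{proof}

\subsection{Revealing the cores}

\begin{proof}[Proof of Theorem~\ref{thm:hubs}]
We prove $\Var^\tau f\le4\cN^\tau(f)$ for all pinnings $\tau$ and all functions $f$ of $\sigma_S$, by induction on the number $r$ of free cores. For $r=0$, Theorem~\ref{thm:bounded} gives this with constant $2$. Let $r\ge1$, and work under $\mu^\tau$. For a family $\cK$ of free cores and a free core $K$, define
\[
I_K(\cK)=\E\big(\E[f\mid\sigma_{\cK\cup\{K\}}]-\E[f\mid\sigma_{\cK\setminus\{K\}}]\big)^2.
\]
The core $K$ may or may not belong to $\cK$. We claim that
\begin{equation}\label{eq:influence}
\sum_KI_K(\cK)\le\tfrac14\Var f\qquad\text{for every }\cK\ne\varnothing.
\end{equation}

Use the functions $\psi_{K,\xi}$ for the pinning that extends $\tau$ by $\sigma_{\cK}$. Fix $K$ and condition on $\sigma_{\cK\setminus\{K\}}$, indicating this by a prime. Put
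\[
\varphi(\xi)=\E'[f\mid\sigma_K=\xi]-\E'f,\qquad
V_K=\Var'\varphi,\qquad
\psi=\E'[\varphi\mid\sigma_S]=\sum_\xi\varphi(\xi)\psi_{K,\xi}.
\]
Since $f$ depends only on $\sigma_S$, we have $\Cov'(f,\psi)=\Cov'(f,\varphi)=V_K$. If $K\notin\cK$, this says that $\Cov(f,\psi\mid\sigma_{\cK})=V_K$. If $K\in\cK$, the law of total covariance and Lemma~\ref{lem:overlap} give
\[
\E'\Cov(f,\psi\mid\sigma_{\cK})=V_K-\Cov'(\varphi,\psi)=\E'\Var'(\varphi\mid\sigma_S)\ge V_K/\Lambda_K.
\]
The same lemma gives $\sum_\xi\varphi(\xi)^2\le\Lambda_KV_K$. In both cases, Cauchy--Schwarz and averaging yield
\[
I_K(\cK)=\E V_K\le\Lambda_K^3\sum_\xi\E\big[\Cov(f,\psi_{K,\xi}\mid\sigma_{\cK})^2\big].
\]
Now fix $\sigma_{\cK}$. As $\cK$ is nonempty, the induction hypothesis and Lemma~\ref{lem:decay} show that $\Var(\Psi\mid\sigma_{\cK})\le1/4$ for every unit vector $x$. Hence
\[
\sum_{K,\xi}\Lambda_K^3\Cov(f,\psi_{K,\xi}\mid\sigma_{\cK})^2
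=\max_{\|x\|=1}\Cov(f,\Psi\mid\sigma_{\cK})^2\le\tfrac14\Var(f\mid\sigma_{\cK}),
\]
where $K$ ranges over the free cores. Taking expectations proves \eqref{eq:influence}.

For $0\le k<r$, let $\bar I_k$ be the average of $I_K(\cK)$ over $|\cK|=k$ and $K\notin\cK$, and put $\bar I_r=0$. Reveal the free cores in uniformly random order. Orthogonality of martingale increments gives $\Var\E[f\mid\sigma_H]=\sum_k\bar I_k$. Averaging \eqref{eq:influence} over families of size $k$ gives
\[
k\bar I_{k-1}+(r-k)\bar I_k\le\tfrac14\Var f\qquad(1\le k\le r).
\]
The case $k=1$ shows that $\bar I_0\le\frac14\Var f$. Summing over $k$ shows that $(r+1)\sum_{k\ge1}\bar I_k\le\frac r4\Var f$. Thus $\Var\E[f\mid\sigma_H]\le\frac12\Var f$. By Theorem~\ref{thm:bounded},
\[
\Var f\le2\,\E\Var(f\mid\sigma_H)\le4\cN^\tau(f).\qedhere
\]
\end{proof}

\section{Blocks and certificates in $G(n,d/n)$}\label{sec:random}

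A \emph{certificate} for an $n$-vertex graph $G$ is a triple $(R,H,W)$ with the following properties: $|R|\le\log\log n$, the graph $G[R]$ is $q$-colorable, each vertex outside $R$ has at most one neighbor in $R$, and $(H,W)$ is a valid partition of $G-R$. These properties can be checked in polynomial time.

\begin{theorem}\label{thm:cert}
There is a deterministic polynomial-time algorithm that finds a certificate for $G\sim G(n,d/n)$ with probability $1-o(1)$.
\end{theorem}

\begin{proof}
Let $\wt(U)$ be the sum of $\deg_Gv$ over the vertices $v\in U$ with $\deg_Gv>\Delta$. Call a nonempty connected set $U$ \emph{$j$-heavy} if $|U|\le jd^{-1/4}\wt(U)$.

\paragraph{Heavy sets are rare.}
Fix a tree or unicyclic graph on a set $U$ of $u$ vertices, and condition on its edges being present. Suppose that $U$ is $10$-heavy and that $T\subseteq U$ is its set of vertices of degree above $\Delta$. The degrees in $T$ then sum to at least $y=\max\{\Delta|T|,d^{1/4}u/10\}$. The fixed edges contribute at most $2u\le20d^{-1/4}y$. For fixed $T$, the remaining contribution is a sum of independent variables in $[0,2]$ with mean at most $d|T|\le y/(1+\eps/4)$. By the Chernoff bound and a union bound over $T$, the set $U$ is $10$-heavy with probability at most $2^u\exp(-c_\eps d^{1/4}u)$, where $c_\eps>0$ depends only on $\eps$.

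By Cayley's formula, the expected numbers of trees and unicyclic subgraphs on $u$ vertices are at most $n(ed)^u$ and $(ed)^u$. The expected number of $10$-heavy sets of size $u$ is thus at most $n\exp(-2d^{1/5}u)$. For those spanning a cycle, it is at most $\exp(-2d^{1/5}u)$. With high probability, every $10$-heavy set has at most $u_0=d^{-1/5}\log n$ vertices.

\paragraph{The exceptional set.}
Let $R$ be the union of all triangles and all $10$-heavy sets that span a cycle. Its expected size is bounded independently of $n$, so $|R|\le\log\log n$ with high probability. The expected number of connected subgraphs with $u$ vertices and $u+1$ edges is at most $du^2(ed)^u/n$. With high probability there are none with $u\le\log\log n+1$. Each component of $G[R]$ contains a cycle. These components are therefore unicyclic, hence $3$-colorable, and no outside vertex has two neighbors in $R$.

\paragraph{The blocks form a forest.}
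Work in $G'=G-R$, keeping the function $\wt$. Let $W$ be the union of the $1$-heavy sets of $G'$, and $W'$ the union of its $2$-heavy sets. Adding a neighbor to a $1$-heavy set gives a $2$-heavy set, so $W\cup\partial W\subseteq W'$.

Suppose that $G'[W']$ contains a cycle, and let $C$ be a shortest one. Distances along $C$ then agree with distances in $G'[W']$. For each $v\in C$, choose a $2$-heavy set $U_v\ni v$. Go through these sets in order of nonincreasing size, keeping each one that is disjoint from those already kept. Each $U_v$ meets a kept set $U_z$ with $|U_z|\ge|U_v|$, and so $v$ is at distance less than $2|U_z|$ from $z$. It follows that $|C|\le4\sum_z|U_z|$, with the sum over the kept sets. The union $U$ of $C$ and the kept sets is connected and satisfies
\[
|U|\le5\sum_z|U_z|\le10d^{-1/4}\wt(U).
\]
It spans a cycle and avoids $R$, which is a contradiction. This proves (V2).

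\paragraph{The cores.}
Start with the set $H$ of vertices $v\in V(G')$ with $\deg_Gv>\Delta$. Repeatedly add a vertex of $G'$ with at least two neighbors in $H$. We claim that a component containing $h$ of the initial vertices always has at most $2h-1$ vertices. Such a component is $1$-heavy, so it lies in $W$. By (V2), an added vertex therefore joins at least two distinct components, which preserves the claim. At the end, $H\subseteq W$, and every core satisfies $|K|\le2\wt(K)/\Delta$ and $\vol(K)\le2\wt(K)$.

Consider a path of length $k\ge1$ as in (V3), and let $U$ be its union with the cores that it meets. Since $U$ contains a singleton, it is not $1$-heavy. Thus
\[
\wt(U)<d^{1/4}|U|\le d^{1/4}\big(2k+2\wt(U)/\Delta\big).
\]
This gives $\wt(U)\le3d^{1/4}k$, so these cores have total volume at most $d^{1/3}k$. With high probability all degrees are at most $\log n$, and then each core has volume at most $u_0\log n$. This proves (V3).

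With high probability, the adjacency matrix of $G$, after zeroing the rows and columns of vertices of degree above $2d$, is within $C_0\sqrt d$ of $\E A_G$ in operator norm, for an absolute constant $C_0$ \cite{FO,LLV}. Passing to the principal submatrix on $V(G')\setminus H$ gives \eqref{eq:spectral}. The other parts of (V1) hold by construction.

\paragraph{Running time.}
By the tree count above and Markov's inequality, with high probability $G$ has at most $n^2$ connected sets of size at most $u_0$. The algorithm lists them by increasing size and gives up if there are more. It constructs $R$, $W$, and $H$ from this list, and checks that they form a certificate.
\end{proof}

\section{From the Poincar\'e inequality to exact sampling}\label{sec:sampler}

\subsection{Weighted samples}

\begin{lemma}\label{lem:weights}
Let $G'$ be given with a valid partition and lists of size at least $q-1$, and let $\delta^{1/4}\le\theta<1$. In time polynomial in $n/\theta$, one can generate a weight $Y\ge0$ and, if $Y>0$, a list coloring $\sigma$, such that
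\[
\E[Y\one\{\sigma=x\}]=1\ \text{ for every list coloring }x,
\qquad
\PP\big[|Y/Z(G')-1|>\theta\big]\le\theta.
\]
\end{lemma}

\begin{proof}
Order the singletons as $s_1,s_2,\dots$, and put $G_j=G'[W\cup\{s_1,\dots,s_j\}]$. Write $Z_j$ and $\mu_j$ for its number of colorings and its uniform measure. Lemma~\ref{lem:count}, applied with all cores pinned, gives $p_j:=Z_{j+1}/(qZ_j)\ge1/q$. Since $G'[W]$ is a forest, dynamic programming counts and samples its colorings exactly under any boundary condition.

\paragraph{The chain at one level.}
Define a chain $P$ on the singleton colors of $G_j$ as follows. Draw the colors of $W$ from their conditional law. Then, with probability $1/2$, choose $(v,c)\in[n]\times[q]$ uniformly, and recolor $v$ with $c$ if $v$ is a singleton of $G_j$ and $c$ is available. This chain is reversible, has nonnegative spectrum, and has Dirichlet form $\cE/(2nq)$. For $0\le f\le1$, the spectral theorem gives $\cE(P^Tf)\le nq/T$.

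Let $Q_j$ act on colorings of $G_j$ by running $T$ steps of $P$ and then redrawing $W$. It is doubly stochastic. By Theorem~\ref{thm:hubs},
\[
\Var_{\mu_j}(Q_jf)\le4nq/T+4\delta\qquad\text{whenever }0\le f\le1.
\]
Put $\eta=\theta/(10n^2)$. Since $\theta\ge\delta^{1/4}$, we can choose a polynomial $T$ that makes this bound at most $(\eta/q)^3$.

\paragraph{The algorithm.}
Start with a sample from $\mu_0$ and weight $Z_0$. From a coloring $x$ of $G_j$, make $\lceil q^2/\eta^3\rceil$ independent trials. A trial draws from $Q_j(x,\cdot)$, gives $s_{j+1}$ a uniform color in $[q]$, and succeeds if the result is a list coloring of $G_{j+1}$. Let $\hat p_j$ be the fraction of successes. Multiply the weight by $q\hat p_j$, and continue from a uniformly chosen success. If there is none, stop with weight zero.

Let $y$ be a coloring of $G_{j+1}$ with restriction $y'$ to $G_j$. Then
\[
\E[q\hat p_j\one\{\text{the next coloring is }y\}\mid x]=Q_j(x,y').
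\]
As $Q_j$ is doubly stochastic, the first claim follows by induction on $j$.

\paragraph{Concentration.}
Let $f_j(x)$ be the probability that a uniform color extends $x$ to $G_{j+1}$. Its mean is $p_j$. Call $x$ \emph{typical} if $|Q_jf_j(x)-p_j|\le\eta p_j$. By Chebyshev's inequality, the other colorings have $\mu_j$-measure at most $\eta/q\le\eta p_j$.

From a typical $x$, we have $|\hat p_j-p_j|\le2\eta p_j$ with probability at least $1-\eta$. The next coloring is therefore $y$ with probability at least $(1-2\eta)Q_j(x,y')/(qp_j)$. Sum this lower bound against $\mu_j$ over the typical $x$. The result is a measure bounded by $\mu_{j+1}$ and of total mass at least $1-3\eta$. So one stage maps $\mu_j$ to within $3\eta$ of $\mu_{j+1}$ in total variation, and the coloring at every level $j$ is within $3\eta n$ of $\mu_j$.

With probability at least $1-n(3\eta n+2\eta)\ge1-\theta$, all ratios $\hat p_j/p_j$ thus lie in $[1-2\eta,1+2\eta]$. Their product is $Y/Z(G')$, and it then lies in $[1-\theta,1+\theta]$.
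\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal C$ consist of the sufficiently large graphs for which the algorithm of Theorem~\ref{thm:cert} finds a certificate. Let $G\in\mathcal C$. The graph $G[R]$ has between $1$ and $n$ proper colorings. Each leaves an instance on $G-R$ with lists of size at least $q-1$. This instance is colorable, and Lemma~\ref{lem:weights} applies to it.

To approximate $Z(G)$ with relative error $\zeta$, apply the lemma to each instance with $\theta=\zeta/(4n)$, and add the weights. This succeeds with probability at least $3/4$. If $\theta<\delta^{1/4}$, exhaustive enumeration already takes time polynomial in $n/\zeta$. This proves (ii).

For (i), take $\theta=1/n$ and make $N=n^4$ independent runs for each coloring of $R$. Select one run with probability proportional to its weight, and return the corresponding coloring of $G$. Return nothing if all weights vanish. Let $\nu(x)$ be the probability of returning $x$.

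By Hoeffding's inequality, except with probability $ne^{-2n^2}$, at least $(1-2\theta)N$ runs for each instance have relative error at most $\theta$. The total weight is then at least $(1-3\theta)NZ(G)$. The expected total weight of the runs that produce $x$ is exactly $N$. Since $Z(G)\le q^n$,
\[
\nu(x)\le\frac1{(1-3\theta)Z(G)}+ne^{-2n^2}\le(1+4\theta)\mu_G(x).
\]

Run this procedure with probability $1/(1+4\theta)$. If it is not run, or returns nothing, compute $\nu$ and $\mu_G$ by exhaustive enumeration. Then sample from the normalization of the nonnegative measure $\mu_G-\nu/(1+4\theta)$. The probability of reaching this step equals the mass of that measure, which is $O(1/n)$. The output thus has law exactly $\mu_G$. On graphs outside $\mathcal C$, sample by enumeration.
\end{proof}

\section{From errorless sampling to refutation}\label{sec:hard}

Now let $q$ and $\alpha$ be as in Theorem~\ref{thm:hard}. Set
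\[
\eta=\eps/100,\qquad \Delta=(1+\eta)d,\qquad a=qe^{-d/q},\qquad a_*=d^{2\eta}a,\qquad \beta=\frac{e^{-d/q}}{\log d}.
\]
We have $d/q\le\log d$ and $a\ge d^{\eps/2}$. Call a proper coloring \emph{tight} if fewer than $\beta n$ vertices have at least $a_*$ available colors.

\subsection{Colorings of the random graph are tight}

We use a theorem of Bapst, Coja-Oghlan, and Efthymiou \cite{BCE}. For fixed $q\ge3$ and $d'<2(q-1)\log(q-1)$, a uniformly random graph with $\lceil d'n/2\rceil$ edges has $q^n(1-1/q)^{d'n/2}e^{o(n)}$ proper $q$-colorings with high probability. Take $d'=d+d/(4q)$. By monotonicity under adding edges, $G\sim G(n,d/n)$ satisfies, with high probability,
\begin{equation}\label{eq:Zlower}
Z(G)\ge q^n\exp\Big(-\frac{dn}{2q}-\frac{dn}{q^2}\Big).
\end{equation}

\begin{lemma}\label{lem:complete}
With high probability over $G\sim G(n,d/n)$, we have $\mu_G(\text{tight})=1-o(1)$.
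\end{lemma}

\begin{proof}
Fix $\sigma\in[q]^n$ with color classes of sizes $\rho_cn$. It is proper with probability at most
\[
\exp\Big(\frac d2-\frac{dn}{2q}-\frac{dn}2\sum_c(\rho_c-1/q)^2\Big).
\]
If more than $16/\eta^2$ classes have $\rho_c<(1-\eta/2)/q$, the last term contributes a factor at most $e^{-2dn/q^2}$.

Otherwise, condition on $\sigma$ being proper, and fix a set $T$ of $\lceil\beta n\rceil$ vertices. At most $3\beta q/\eta$ classes have more than $\eta n/(2q)$ vertices in $T$. So all but $16/\eta^2+3\beta q/\eta$ classes have at least $(1-\eta)n/q$ vertices outside $T$. For $v\in T$, count the colors absent from $N(v)\setminus T$. These counts dominate $a_v$ and are independent for different $v$. Each is a sum of independent indicators with mean at most
\[
1+16/\eta^2+3\beta q/\eta+qe^{-(1-\eta)d/q}\le2d^\eta a\le a_*/(2e).
\]
Each count thus reaches $a_*$ with probability at most $2^{-a_*}$. By a union bound over $T$, the conditional probability that $\sigma$ is not tight is at most
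\[
(e2^{-a_*}/\beta)^{\beta n}\le e^{-a_*\beta n/2}\le e^{-2dn/q^2}.
\]
The expected number of proper colorings that are not tight is therefore at most $e^{d/2}q^n\exp(-dn/(2q)-2dn/q^2)$. Markov's inequality and \eqref{eq:Zlower} finish the proof.
\end{proof}

\subsection{Large independent sets make tight colorings rare}

Let $F$ be the set of vertices of $G$ that have degree above $\Delta$ or lie in a triangle. Call $G$ \emph{admissible} if $|F|\le n/d^4$ and $G[F]$ is $2$-degenerate. This can be checked in polynomial time.

The random graph is admissible with high probability. Indeed, $|F|/n$ converges in probability to a Poisson tail that is exponentially small in $d$. Moreover, the expected number of sets of $u\le n/d^4$ vertices that span at least $3u/2$ edges is at most $\sum_u\big(ed^{3/2}\sqrt{u/n}\big)^u=o(1)$.

\begin{lemma}\label{lem:sound}
If an admissible graph $G$ has an independent set of size at least $\alpha n$, then $G$ is $q$-colorable and $\mu_G(\text{tight})\le2^qe^{-\alpha n/2}$.
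\end{lemma}

\begin{proof}
Choose an independent set $I$ disjoint from $F$ with $|I|\ge\alpha n/2$. Put $J=G-F-I$, $k=\lceil3a_*\rceil$, and $q'=q-k-3$. We indicate the number of colors by a subscript. Reserving $k$ colors for $I$ and three for $F$ shows that
\begin{equation}\label{eq:reserve}
Z_q(G)\ge k^{|I|}Z_{q'}(J).
\end{equation}
A coloring of $G-I$ determines $a_v$ for all $v\in I$, and has $\prod_{v\in I}a_v$ extensions. The number of tight colorings is therefore at most
\begin{equation}\label{eq:tight}
q^{|F|+\beta n}\,a_*^{|I|}\,Z_q(J).
\end{equation}

It remains to compare $Z_q(J)$ with $Z_{q'}(J)$. We have $(k+3)/q\le4d^{2\eta}e^{-d/q}\le d^{-1/3}$. The conditions \eqref{eq:params} thus hold with $q'$ colors, the present $\Delta$, $\gamma=\eps/10$, and $t=d^\gamma$. By Lemma~\ref{lem:count}, $0<Z_{q'}(J-U)\le Z_{q'}(J)$ for every $U$. In particular, $G$ is colorable by \eqref{eq:reserve}.

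In a $q$-coloring of $J$, the $k+3$ least used colors cover a set $U$ of at most $y=(k+3)n/q$ vertices. There are at most $2^q$ choices of these colors, and at most $(en/y)^y(k+3)^y=(eq)^y$ choices of $U$ and its coloring. Hence $Z_q(J)\le2^q(eq)^yZ_{q'}(J)$. Dividing \eqref{eq:tight} by \eqref{eq:reserve} gives
\[
\mu_G(\text{tight})\le2^q\,3^{-\alpha n/2}(eq)^{|F|+\beta n+y}.
\]
The exponent $|F|+\beta n+y$ is at most $5d^{2\eta}e^{-d/q}n$. Since $2\eta<\eps/8$, the last factor is at most $e^{\alpha n/100}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Reject $G$ if it is not admissible. Otherwise, run the errorless sampler $n$ times, and accept if more than half of the runs return a tight coloring.

With high probability over $G\sim G(n,d/n)$, each run returns a tight coloring with probability at least $8/10-o(1)$, by Definition~\ref{def:errorless} and Lemma~\ref{lem:complete}. On any admissible graph with an independent set of size at least $\alpha n$, it does so with probability at most $1/10+o(1)$, by Lemma~\ref{lem:sound}. Hoeffding's inequality gives the required acceptance probabilities. Finally, $q\le(2-\eps)d/\log d$ implies $e^{-d/q}\le d^{-1/2-\eps/4}$, which gives the stated bound on $\alpha$.
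\end{proof}

\begin{remark}[Hard-core model]
A simpler form of this reduction applies at activities between $d^{-1/2+\eps}$ and $1$. With high probability, all independent sets of $G(n,d/n)$ have size at most $2n\log d/d$. In any graph, the sets of at most this size have total weight at most $\exp(3n\log^2d/d)$. An independent set of density $d^{-1/2-\eps/2}$ makes the partition function at least $\exp(d^{-1+\eps/2}n/2)$. The size of an errorless sample would therefore refute this density. Under the hypothesis stated after Theorem~\ref{thm:hard}, errorless samplers cannot improve the exponent in the activity range $O(d^{-1/2})$ of \cite{Sch}.
\end{remark}

\end{document}
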